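# THE RADIUS OF PERSISTENCE OF STRICT LOCAL MINIMIZING SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded strict local minimizing set survives all sufficiently small perturbations of the objective function. This paper asks how large the Lipschitz constant of a perturbation must be if it is to leave no such set in a given open region. For every proper lower semicontinuous function on $R^n$ we give an exact formula for this radius of persistence. The formula involves finitely many neighborhoods, each carrying an additive handicap. No fixed number of neighborhoods is enough, even for functions of two variables with Lipschitzian gradients. For weakly convex functions, when the region omits only stationary points, we also bound the radius in terms of curvature and depth, with the best constant in every dimension.

## 1. Introduction.

Robinson [12, 13] showed that a bounded set of local minimizers persists under small deformations of a problem, provided that it is the whole set of minimizers on the closure of some neighborhood $G$ and that suitable continuity conditions hold. His method is to add the indicator function of $\operatorname{cl} G$ to the objective and to treat the result as a global problem. The theorem does not say how small the deformation must be. Suppose, then, that the feasible set is fixed and that the objective is known only up to an error with Lipschitz constant at most $L$, as happens when its gradient is known with accuracy $L$. For which $L$ must a strict local minimizing set remain in a given region? When one must remain, can that always be shown with a single neighborhood?

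If errors are measured in the uniform norm the answer is known: the threshold is half the depth of the deepest well. The lower bound belongs to the stability theory of Cohen-Steiner, Edelsbrunner and Harer [5], and Bauer, Lange and Wardetzky [2] construct optimal perturbations for discrete functions on surfaces. Günther, Salmon and Tierny [7] treat pointwise error bounds, and Josz et al. [8] study functions whose strict local minimizing sets are all global. The Lipschitz constant of a perturbation has been used to estimate the displacement of minimizers within one neighborhood [3, §4.4], and in radius theorems for regularity at one point [6]. We know of no earlier determination of the threshold for Lipschitzian errors.

That threshold cannot be found by examining wells one at a time. Consider two long, adjacent valleys whose floors rise gently toward outlets at opposite ends. A slight tilt will drain either valley. To drain both, a perturbation must tilt them in opposite directions, and it must then be steep between them. Thus minimizers can persist collectively although each is easily destroyed.

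The aim of this paper is to account for this effect exactly. In Section 2 we show that Robinson's method becomes necessary as well as sufficient if the indicator function is replaced by the minimum of finitely many indicators, each shifted by a constant. In Section 3 we prove a sharp upper bound for the threshold when the objective is weakly convex and the region omits only stationary points. In Section 4 we compare the threshold with the bound obtainable from one neighborhood. For functions with curvature bounded above on a bounded region, the former is at most a constant times the square root of the latter. The square root is needed even if any fixed number of neighborhoods is allowed.

We now fix notation. Throughout, $f:R^n\to(-\infty,+\infty]$ is proper and lower semicontinuous (lsc), so that constraints are represented by $\operatorname{dom} f$. The norm is Euclidean, $\psi_A$ is the indicator function of $A$, and $\operatorname{Lip}(L)$ is the set of real functions on $R^n$ with Lipschitz constant at most $L$. We fix a nonempty open set $\Omega\subset R^n$ and write $\mathcal G$ for the family of nonempty bounded open sets $G$ with $\operatorname{cl} G\subset\Omega$.

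A set $G\in\mathcal G$ is a *trap* for an lsc function $u$ if
$$\min_{\operatorname{cl} G}u<\min_{\operatorname{bd} G}u .$$
The difference of the two sides, possibly $+\infty$, is the *depth* of the trap. We write $\Delta(u)$ for the supremum of these depths, and we take all suprema of empty sets of nonnegative numbers to be zero. To say that $G$ is a trap is to say that the minimizers of $u$ on $\operatorname{cl} G$ lie in $G$, that is, that they form a *strict local minimizing set* with respect to $G$ in the sense of [12]. Conversely, a bounded strict local minimizing set contained in $\Omega$ is compact, and its sufficiently small open neighborhoods are traps.

The *radius of persistence* of $f$ in $\Omega$ is
$$\rho(f):=\inf\{L\ge0\mid f+g\text{ has no trap for some }g\in\operatorname{Lip}(L)\}, \tag{1.1}$$
with $\inf\emptyset=+\infty$.

## 2. Persistence under Lipschitzian perturbations: an exact criterion.

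This section determines $\rho(f)$ without any further assumption on $f$. The criterion compares each boundary point of one neighborhood with some point of another, after a constant handicap has been added to the objective on each neighborhood.

**DEFINITION 2.1:** Let $L\ge0$. An *$L$-system* for $f$ consists of sets $G_1,\dots,G_k\in\mathcal G$ $(k\ge1)$ whose closures meet $\operatorname{dom} f$, and real numbers $w_1,\dots,w_k$, with the following property. For each $i$ and each $y\in\operatorname{bd} G_i\cap\operatorname{dom} f$ there are an index $j$ and a point $z\in\operatorname{cl} G_j$ such that
$$f(z)+w_j+L|y-z|<f(y)+w_i . \tag{2.1}$$

The sets may overlap and need not be connected. An $L$-system is also a system for every smaller $L$. Although the definition mentions no perturbation, it controls all of them.

**LEMMA 2.2:** *Given an $L$-system and $g\in\operatorname{Lip}(L)$, let $i$ be any index minimizing $w_i+\min_{\operatorname{cl} G_i}(f+g)$. Then $G_i$ is a trap for $f+g$.*

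**PROOF:** Otherwise the minimum of $f+g$ on $\operatorname{cl} G_i$, which is finite, is attained at some $y\in\operatorname{bd} G_i$. With $j$ and $z$ as in (2.1),
$$f(z)+g(z)+w_j\le f(z)+g(y)+L|y-z|+w_j<f(y)+g(y)+w_i,$$
contrary to the choice of $i$. This proves the lemma.

The converse is the main result of the section. After a compactness argument it becomes a theorem of the alternative for order-preserving maps, of the Collatz–Wielandt type established by Nussbaum [11] and used by Akian, Gaubert and Guterman [1] for mean payoff games. We prove what we need directly, by raising one coordinate at a time as in the algorithm of Brim et al. [4].

**THEOREM 2.3:** *Let $f$ be proper and lsc, and let $0\le L<\infty$. The following are equivalent:*

a. *For every $g\in\operatorname{Lip}(L)$, the function $f+g$ has a trap.*

b. *There is an $L$-system for $f$.*

c. *$L<\rho(f)$.*

**PROOF:** By (1.1), (c) implies (a), and by Lemma 2.2, (b) implies (a). We assume (a) and construct an $L'$-system with $L'>L$. This gives (b), and by Lemma 2.2 it also gives (c).

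The functions in $\operatorname{Lip}(L)$ that vanish at the origin form a compact set under locally uniform convergence. Changing $g$ by at most $\gamma$ on $\operatorname{cl} G$ changes each of the two minima defining a trap by at most $\gamma$, while adding a constant does not affect depth. Hence there are $\varepsilon>0$ and sets $G_1,\dots,G_k\in\mathcal G$, with closures meeting $\operatorname{dom} f$, such that for each $g\in\operatorname{Lip}(L)$ some $G_i$ is a trap for $f+g$ of depth at least $2\varepsilon$.

For $t\in R^k$ define
$$g_t(y):=\max\{t_j-f(z)-L|y-z|\ \mid\ 1\le j\le k,\ z\in\operatorname{cl} G_j\}. \tag{2.2}$$
The maximum is finite and attained because $f$ is lsc. The function $g_t$ belongs to $\operatorname{Lip}(L)$, is nondecreasing in $t$, and satisfies $f+g_t\ge t_j$ on $\operatorname{cl} G_j$. Therefore, for every $t$ there is an index $i$ with
$$f+g_t\ge t_i+2\varepsilon\quad\text{on }\operatorname{bd} G_i. \tag{2.3}$$

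Call a vector $t\ge0$ *good* if $f+g_t\ge t_i+\varepsilon$ on $\operatorname{bd} G_i$ for every $i$ with $t_i>0$. The zero vector is good. If $t$ is good and $i$ satisfies (2.3), then raising $t_i$ by $\varepsilon$ gives another good vector, since $g_t$ does not decrease. Thus there are good vectors whose largest coordinate is arbitrarily large.

Put $m_i:=\min_{\operatorname{cl} G_i}f$, let $d$ be the diameter of $\bigcup_i G_i$, and let
$$C:=\max_i m_i-\min_i m_i+Ld .$$
Choose a good $t$ with $\max_i t_i>kC$. When $0,t_1,\dots,t_k$ are arranged in increasing order, two consecutive numbers differ by more than $C$. Let $I$ be the nonempty set of indices whose coordinates lie above this gap. Then $t_i>0$ for $i\in I$, and $t_i>t_j+C$ whenever $i\in I$ and $j\notin I$.

Now let $i\in I$ and $y\in\operatorname{bd} G_i\cap\operatorname{dom} f$. For $j\notin I$ we have
$$g_t(y)\ge t_i-m_i-Ld>t_j-m_j,$$
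so the maximum in (2.2) is attained at a pair $(j,z)$ with $j\in I$. Since $t$ is good,
$$f(y)+t_j-f(z)-L|y-z|\ge t_i+\varepsilon .$$
As $|y-z|\le d$, the sets $G_i$ and the numbers $w_i:=-t_i$, for $i\in I$, form an $L'$-system with $L'=L+\varepsilon/(2d)$. This proves the theorem.

The equivalence of (a) and (c) shows that the infimum in (1.1) is attained when it is finite. That of (b) and (c) gives the formula
$$\rho(f)=\sup_{(G_i,w_i)}\ \ \inf_{\substack{i\\ y\in\operatorname{bd} G_i\cap\operatorname{dom} f}}\ \ \sup_{\substack{j\\ z\in\operatorname{cl} G_j}}\ \frac{[f(y)+w_i-f(z)-w_j]_+}{|y-z|}.$$
Here the first supremum is over nonempty finite families with $G_i\in\mathcal G$ and $\operatorname{cl} G_i\cap\operatorname{dom} f\ne\emptyset$. We read $0/0$ as $0$, and $\gamma/0$ as $+\infty$ for $\gamma>0$.

Condition (a) asserts only existence, separately for each perturbation. It nevertheless yields continuity conclusions like those of [12], valid on the whole parameter space.

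**COROLLARY 2.4:** *If $0\le L<\rho(f)$, there is an lsc function $w$, taking finitely many values and having compact effective domain in $\Omega$, with the following property. Let $g:R^m\times R^n\to R$ be continuous, with $g(p,\cdot)\in\operatorname{Lip}(L)$ for all $p$. Let $\eta(p)$ and $Y(p)$ be the minimum value and the set of minimizers of $f+g(p,\cdot)+w$. Then, at every $p\in R^m$:*

a. *$Y(p)$ is a nonempty finite union of compact strict local minimizing sets of $f+g(p,\cdot)$.*

b. *$\eta$ is finite and continuous, and $Y$ is upper semicontinuous.*

**PROOF:** Take an $L$-system and put $w:=\min_i(w_i+\psi_{\operatorname{cl} G_i})$. Then $Y(p)$ is the union, over the indices considered in Lemma 2.2, of the sets of minimizers of $f+g(p,\cdot)$ on $\operatorname{cl} G_i$. This gives (a). By [12, Theorem 2.1], conclusion (b) holds for any jointly lsc function whose marginal function is finite and upper semicontinuous and whose level sets are bounded uniformly in the parameter. Here all level sets lie in the compact set $\operatorname{dom} w$, and $\eta$ is a finite-valued infimum of continuous functions of $p$. The corollary follows.

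## 3. Depth and curvature: a sharp upper bound.

Theorem 2.3 supplies lower bounds for $\rho(f)$. In this section we obtain upper bounds by constructing perturbations that remove all traps. The basic operation is to fill each well to its rim, as is customary in image and terrain analysis [15]. We first estimate the slope of the added function when curvature is bounded above.

**LEMMA 3.1:** *Let $\mu>0$, and let $\varphi:R^n\to R$ be such that $\varphi-\frac\mu2|\cdot|^2$ is concave and $\Delta(\varphi)<\infty$. Then there is $\delta\in\operatorname{Lip}(\sqrt{2\mu\Delta(\varphi)})$ such that $0\le\delta\le\Delta(\varphi)$, the function $\delta+\frac\mu2|\cdot|^2$ is convex, and $\varphi+\delta$ has no trap.*

**PROOF:** Write $\ell:=\sqrt{2\mu\Delta(\varphi)}$. For each trap $G$ of $\varphi$ put $c_G:=\min_{\operatorname{bd} G}\varphi$, and let $\delta_G$ equal $[c_G-\varphi]_+$ on $G$ and zero elsewhere. This function is continuous, with values in $[0,\Delta(\varphi)]$. Define $\delta:=\sup_G\delta_G$.

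Suppose $\delta_G(x)>0$. By the concavity hypothesis there is a vector $v$ with
$$\varphi(x+e)\le\varphi(x)+\langle v,e\rangle+\tfrac\mu2|e|^2\quad\text{for all }e .$$
On the segment from $x$ to $x-v/\mu$ we have $\varphi\le\varphi(x)<c_G$, so the segment stays in $G$. At its end $\varphi\le\varphi(x)-|v|^2/(2\mu)$. The depth of $G$ is therefore at least $|v|^2/(2\mu)$, and $|v|\le\ell$.

Take $s=-v$ at such points, and $s=0$ where $\delta_G(x)=0$. At every $x$ we then have $|s|\le\ell$ and
$$\delta_G(x+e)\ge\delta_G(x)+\langle s,e\rangle-\tfrac\mu2|e|^2 \tag{3.1}$$
for small $e$. Thus the continuous function $\delta_G+\frac\mu2|\cdot|^2$ has a local affine support at every point. It is consequently convex, and (3.1) holds for all $e$. Applying (3.1) to the pieces of a finely divided segment shows that $\delta_G\in\operatorname{Lip}(\ell)$. Both properties pass to the supremum $\delta$.

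Finally, suppose that $G$ is a trap for $\Phi:=\varphi+\delta$. Choose $x\in G$ and $c$ with $\Phi(x)<c<\min_{\operatorname{bd} G}\Phi$. Each $y\in\operatorname{bd} G$ with $\varphi(y)\le c$ lies in a trap $G'$ of $\varphi$ with $c_{G'}>c$. These points form a compact set, so finitely many such traps cover them. Let $H\in\mathcal G$ be the union of those traps and $G$. A boundary point of $H$ lies either on the boundary of one of those traps, or on $\operatorname{bd} G$ outside all of them. Hence $\varphi>c$ on $\operatorname{bd} H$. Since $\varphi(x)<c$, the set $H$ is a trap for $\varphi$, and $\Phi(x)\ge c_H>c$. This contradiction proves the lemma.

For a weakly convex function the curvature is bounded only below. Its wells may have arbitrarily steep sides, or vertical ones where constraints are active, so filling them need not be a Lipschitzian perturbation. We shall instead fill the wells of the Moreau envelope, and then take the Moreau envelope of the amount added. The use of two envelopes is in the spirit of Lasry and Lions [10], and the resulting inequality is an analogue of that of Landau [9].

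When $f+\frac a2|\cdot|^2$ is convex, we call $x$ *stationary* if it minimizes $f+\frac a2|\cdot-x|^2$. Local minimizers in $\operatorname{dom} f$ are stationary, and for differentiable $f$ the condition means that $\nabla f(x)=0$. Hypothesis (iii) below allows, in particular, $\Omega=R^n$ and $\Omega=R^n\setminus\operatorname{argmin} f$.

**THEOREM 3.2:** *Let $0<a<\infty$, $0<b\le\infty$, and $1/\mu=1/a+1/b$. Let $f$ be proper and lsc, with $\Delta:=\Delta(f)<\infty$, and suppose that*

(i) *$f+\frac a2|\cdot|^2$ is convex,*

(ii) *if $b<\infty$, then $f$ is finite and $f-\frac b2|\cdot|^2$ is concave, and*

(iii) *every point outside $\Omega$ is stationary.*

*Then there is $g\in\operatorname{Lip}(\sqrt{2\mu\Delta})$, with $0\le g\le\Delta$, such that $f+g$ has no trap. In particular,*
$$\rho(f)\le\sqrt{2\mu\Delta}. \tag{3.2}$$
*If $b<\infty$, then $g$ can be taken differentiable, with $\nabla g$ Lipschitzian of modulus $\max\{a,b\}$. The constant in (3.2) is best possible for all $n$, $a$ and $b$.*

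**PROOF:** Fix $\kappa>a$, define $\nu$ by $1/\nu=1/\kappa+1/b$, and put
$$\varphi(x):=\min_y\{f(y)+\tfrac\kappa2|x-y|^2\}.$$
By (i) and the standard properties of Moreau envelopes [14, Theorem 2.26], the minimizer $P(x)$ is unique and continuous in $x$, and $\nabla\varphi(x)=\kappa(x-P(x))$. By (iii), $P(x)=x$ for $x\notin\Omega$.

Let $\theta=\kappa/(\kappa+b)$, with $\theta=0$ if $b=\infty$. Substituting $y=\theta x+z$ gives
$$\varphi(x)=\min_z\{f(\theta x+z)+\tfrac\kappa2|(1-\theta)x-z|^2\}.$$
For finite $b$ we have $b\theta^2+\kappa(1-\theta)^2=\nu$, while for infinite $b$ we have $\nu=\kappa$. In either case $\varphi-\frac\nu2|\cdot|^2$ is an infimum of concave functions, hence concave.

If $G$ is a trap for $\varphi$, then a minimizer $x$ of $\varphi$ on $\operatorname{cl} G$ satisfies $\nabla\varphi(x)=0$, so $P(x)=x$ and $f(x)=\varphi(x)$. Since $f\ge\varphi$, the set $G$ is a trap for $f$ of at least the same depth. Thus $\Delta(\varphi)\le\Delta$. Let $\delta$ be given by Lemma 3.1, applied with $\nu$, and put
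$$\Phi:=\varphi+\delta,\qquad g_\kappa(y):=\min_x\{\delta(x)+\tfrac\kappa2|x-y|^2\},\qquad u:=f+g_\kappa .$$
Then $0\le g_\kappa\le\Delta$, and writing $x=y+e$ shows that $g_\kappa\in\operatorname{Lip}(\sqrt{2\nu\Delta})$. Moreover, for every $x$,
$$\Phi(x)=f(P(x))+\tfrac\kappa2|x-P(x)|^2+\delta(x)\ge u(P(x)). \tag{3.3}$$

Suppose that $G$ is a trap for $u$. Let $y_0\in G$ minimize $u$ on $\operatorname{cl} G$, choose a real $c$ with $u(y_0)<c<\min_{\operatorname{bd} G}u$, and let $x_0$ attain the minimum defining $g_\kappa(y_0)$. The convex function
$$y\mapsto f(y)+\tfrac\kappa2|x_0-y|^2+\delta(x_0)$$
majorizes $u$ and agrees with it at $y_0$. It therefore has a local, and so a global, minimum at $y_0$. Hence $P(x_0)=y_0$ and $\Phi(x_0)=u(y_0)<c$.

It follows that the open set
$$H:=\{x\mid P(x)\in G,\ \varphi(x)<c\}$$
contains $x_0$. It is bounded, because $\frac\kappa2|x-P(x)|^2<c-\min_{\operatorname{cl} G}f$ on $H$. Its closure lies in $\Omega$, because a point $x\in\operatorname{cl} H$ outside $\Omega$ would satisfy $x=P(x)\in\operatorname{cl} G\subset\Omega$. At a boundary point $x$ of $H$, either $\varphi(x)=c$ or $P(x)\in\operatorname{bd} G$. In the first case $\Phi(x)\ge c$ since $\delta\ge0$, and in the second the same follows from (3.3). So $H$ is a trap for $\Phi$, contrary to Lemma 3.1. Thus $f+g_\kappa$ has no trap.

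The function $g_\kappa-\frac\kappa2|\cdot|^2$ is concave. If $b<\infty$, then $g_\kappa+\frac b2|\cdot|^2$ is convex, being the minimum over $x$ of the jointly convex function
$$\delta(x)+\tfrac\nu2|x|^2+\frac{|\kappa x-(\kappa+b)y|^2}{2(\kappa+b)} .$$
Now let $\kappa\downarrow a$ along a sequence for which $g_\kappa$ converges locally uniformly to a function $g$. A trap for $f+g$ would eventually be one for $f+g_\kappa$, so there is none. The bounds on $g$ follow in the limit. For finite $b$, the function $g-\frac a2|\cdot|^2$ is concave and $g+\frac b2|\cdot|^2$ is convex, which gives the assertion about $\nabla g$.

For sharpness, let $b<\infty$ and $r>0$. Let $\sigma$ be the continuously differentiable function of period $2r/\mu$ given by
$$\sigma(s)=\frac b2s^2\ \ \text{ for }|s|\le\frac rb,\qquad \sigma(s)=\frac{r^2}{2\mu}-\frac a2\Big(s-\frac r\mu\Big)^2\ \ \text{ for }\Big|s-\frac r\mu\Big|\le\frac ra .$$
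Take $\Omega=R^n$ and $f(x)=\sigma(x_1)+\frac b2(x_2^2+\dots+x_n^2)$. Then (i)–(iii) hold. Every trap contains a local minimizer, so it and its boundary meet the $x_1$-axis, where $f\le r^2/(2\mu)$. As $f\ge0$, we get $\Delta\le r^2/(2\mu)$. On the ball $|x|\le r/b$ we have $f=\frac b2|x|^2$, so the interior of this ball is by itself an $L$-system for every $L<r$. Hence $r\le\rho(f)\le\sqrt{2\mu\Delta}\le r$. Letting $b\to\infty$ in these examples settles the case $b=\infty$, and the theorem is proved.

With $\Omega=R^n\setminus\operatorname{argmin} f$ the theorem has a simple meaning. Suppose that $f$ satisfies (i) and that its nonglobal wells have depth at most $\Delta$. Then, after a suitable perturbation with Lipschitz constant at most $\sqrt{2a\Delta}$, every bounded strict local minimizing set contains a global minimizer of $f$. The bound does not depend on the dimension or on the number and arrangement of the wells.

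## 4. The cost of using few neighborhoods: a square-root law.

This section returns to the second question of the introduction. Let $\rho_k(f)$ be the supremum of those $L$ for which there is an $L$-system with at most $k$ sets. By Theorem 2.3, $\rho_k(f)$ increases to $\rho(f)$.

For a continuously differentiable function of one variable, with $\Omega$ an interval, we have $\rho_1=\rho$. Indeed, if $f'(x)<-L$ and $f'(z)>L$ for some $x<z$ in $\Omega$, then $(x,z)$ is an $L$-system. Otherwise $f'\ge-L$ to the left of some point, possibly an end of $\Omega$, and $f'\le L$ to its right. A perturbation with slope $L$ on the left and $-L$ on the right then leaves no trap. In two variables the situation is quite different.

**THEOREM 4.1:**

a. *Let $\Omega$ have finite diameter $D$, let $f$ be finite, and let $f-\frac b2|\cdot|^2$ be concave, where $0<b<\infty$. Then*
$$\rho_1(f)\le\rho(f)\le\sqrt{2bD\,\rho_1(f)}.$$

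b. *Let $\Omega$ be the open unit disc in $R^2$, and let $k\ge2$. There are $c,C>0$ such that, for every sufficiently small $h>0$, some differentiable $f:R^2\to R$ with $\nabla f$ Lipschitzian of modulus $2$ satisfies*
$$\rho_k(f)\le Ch,\qquad \rho(f)\ge\rho_{k+1}(f)\ge c\sqrt h .$$

**PROOF:** A trap of depth $\gamma$ is by itself an $L$-system whenever $L<\gamma/D$, as one sees by taking $z$ in (2.1) to be a minimizer. Thus $\Delta(f)\le D\rho_1(f)$. Since $\Delta(f)$ is finite, (a) follows from Lemmas 2.2 and 3.1.

For (b) we arrange $k+1$ gently rising valleys in a cycle, each ending near the beginning of the next. Let $v_0,\dots,v_k$ be the vertices, in counterclockwise order, of a regular polygon inscribed in the unit circle. Indices are taken in $\{0,\dots,k\}$, modulo $k+1$. Let the side $S_j=[v_j,v_{j+1}]$ have length $s$ and unit direction $e_j$. We make two choices that depend only on $k$.

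First, choose $K$ so that, for every $r>0$, each point of $S_j$ at distance at least $Kr$ from both endpoints is at distance at least $3r$ from the unit circle and from the lines containing the other sides. This is possible because those distances are concave and nonnegative on $S_j$, and positive at its midpoint.

Second, for each $l$ choose a smooth function $\chi_l$ of compact support with
$$\langle\nabla\chi_l,e_j\rangle\ge3\quad\text{on }S_j\text{ for all }j\ne l. \tag{4.1}$$
One may take a large multiple of a branch of the polar angle near $\bigcup_{j\ne l}S_j$, multiplied by a cutoff function. Let $C$ bound the values of all the $\chi_l$ and the norms of their gradients and Hessians.

Put $B:=4C+7$ and $r:=\sqrt{(kB+4)h}$. From now on $h$ is small in terms of $k$. Let $\alpha_j:=v_j+Kre_j$ and $\beta_j:=v_{j+1}-Kre_j$. Let $R_j$ be the half-line from $\alpha_j$ in the direction $e_j$, and let $\pi_j$ be the projection onto it. Define
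$$q_j(x):=\tfrac12|x-\pi_j(x)|^2+h\langle e_j,x-\alpha_j\rangle+jBh,\qquad q:=\min_jq_j,$$
$$f(y):=\max_x\{q(x)-|x-y|^2\}.$$

The gradient $\nabla q_j(x)=x-\pi_j(x)+he_j$ is Lipschitzian of modulus $1$, so $q-\frac12|\cdot|^2$ is concave. Thus $-f$ is a Moreau envelope of the kind used in Section 3. The maximizer $X(y)$ is unique, and $\nabla f(y)=2(X(y)-y)$. The function $f+|\cdot|^2$ is convex. Also $f-|\cdot|^2$ is concave, being the maximum over $x$ of the jointly concave function $q(x)-\frac12|x|^2-\frac12|x-2y|^2$. Hence $\nabla f$ is Lipschitzian of modulus $2$. Finally,
$$f\ge q,\qquad f(z)\le q_j(z)+\tfrac12h^2\quad\text{for }z\in R_j, \tag{4.2}$$
where the second inequality follows from $q(x)\le q_j(z)+h|x-z|+\frac12|x-z|^2$.

*The lower bound.* Let $G_j$ be the set of points at distance less than $r$ from $[\alpha_j,\beta_j]$, and let $w_j:=-jBh$. By the choice of $K$ we have $G_j\in\mathcal G$. On $\operatorname{cl} G_j$, for $i\ne j$,
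$$q_j\le\tfrac12r^2+(kB+2)h<2r^2-2h\le q_i,$$
so $q=q_j$ there. Let $y\in\operatorname{bd} G_j$.

If $\langle e_j,y-\beta_j\rangle\le0$, then $z:=\pi_j(y)$ lies in $[\alpha_j,\beta_j]$ and $|y-z|=r$. By (4.2),
$$f(y)-f(z)\ge\tfrac12r^2-hr-\tfrac12h^2\ge\tfrac r4|y-z| .$$
Otherwise $|y-\beta_j|=r$, and so $|y-\alpha_{j+1}|\le(2K+1)r$. In this case (4.2) gives
$$f(y)+w_j-f(\alpha_{j+1})-w_{j+1}\ge h(s-2Kr)-\tfrac12h^2\ge\tfrac12hs .$$
We therefore have an $L$-system of $k+1$ sets for every
$$L<\min\Big\{\frac r4,\ \frac{hs}{(4K+2)r}\Big\}=:c\sqrt h,$$
and $c$ depends only on $k$.

*The upper bound.* Put $g_l:=-h\chi_l\in\operatorname{Lip}(Ch)$. We claim that every local minimizer $y\in\Omega$ of $f+g_l$ satisfies
$$|f(y)-lBh|\le3h. \tag{4.3}$$

Let $x:=X(y)$ and choose $j$ with $q(x)=q_j(x)$. Since $2(x-y)=\nabla f(y)=h\nabla\chi_l(y)$, we have $|x-y|\le Ch/2$. Put $y':=x-\frac12\nabla q_j(x)$. The concave function $q_j-|\cdot-y'|^2$ is maximized at $x$, and it majorizes $q-|\cdot-y'|^2$ with equality there. Hence $X(y')=x$.

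The set $X^{-1}(x)$ is defined by affine inequalities and so is convex. Thus $f=q(x)-|x-\cdot|^2$ on $[y,y']$. When $Ch<2$, the function $f+g_l$ is strictly concave on this segment and has derivative zero at the local minimizer $y$. This forces $y'=y$, and therefore
$$x-\pi_j(x)+he_j=h\nabla\chi_l(y). \tag{4.4}$$

By (4.4), both $x$ and $y$ are within $O(h)$ of $R_j$. The line containing $R_j$ meets the closed disc exactly in $S_j$, so the distance from $y$ to $S_j$ tends to zero uniformly with $h$. Since $\langle x-\pi_j(x),e_j\rangle\le0$, equation (4.4) also gives $\langle\nabla\chi_l(y),e_j\rangle\le1$. For small $h$ this is compatible with (4.1) only if $j=l$. Consequently
$$f(y)=q_l(x)-|x-y|^2=lBh+h\langle e_l,y-\alpha_l\rangle+O(h^2).$$
As $|y-\alpha_l|\le2$, the claim (4.3) follows.

Now let $G$ be a trap for $f+g_l$, and let $y$ minimize that function on $\operatorname{cl} G$. Since $|g_l|\le Ch$, we have $f(y)-2Ch\le\min_{\operatorname{cl} G}f\le f(y)$. By (4.3),
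$$\Big|\min_{\operatorname{cl} G}f-lBh\Big|\le(2C+3)h<\tfrac12Bh .$$
So $G$ determines $l$, and no set is a trap for two of the $k+1$ functions $f+g_l$. Given any $k$ sets, one of these functions therefore has none of them as a trap. By Lemma 2.2 there is no $Ch$-system with at most $k$ sets. Hence $\rho_k(f)\le Ch$, and Theorem 4.1 is proved.

The last argument applies to any method based on $k$ fixed neighborhoods, whether or not it uses (2.1). In the example, such a method already fails for perturbations of slope $Ch$, although strict local minimizing sets survive all perturbations of slope less than $c\sqrt h$.

Two restrictions in this work should be kept in mind. Only the objective is perturbed, which is why no constraint qualification appears. Also, the radius concerns strict local minimizing sets, and a function with no traps may still have nonstrict local minimizers, for instance on the surface of a filled well.
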